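# The droplet two-point generating function of the Kardar-Parisi-Zhang equation obeys no algebraic differential equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the droplet initial condition, the one-point generating function of the Kardar-Parisi-Zhang (KPZ) equation at finite time is the distribution of the rightmost particle in a trapped Fermi gas at finite temperature. It solves the Kadomtsev-Petviashvili (KP) equation. We prove that the two-point generating function of the same solution obeys no algebraic partial differential equation, of any order, in the time, the distance and the two Laplace variables. We also prove that, among deterministic initial conditions with subquadratic height growth, only the droplet gives a solution of KP. For two droplets, outside a countable set of separations, and for a generic bounded continuous initial height, the one-point generating function obeys no algebraic differential equation at all. These results contrast with the infinite time limit, where closed equations are known for several points and for general initial data.

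---

Exact solutions of the KPZ equation in $1+1$ dimensions are closely tied to free fermions. Write the height as $h=\ln Z$, where

$$\partial_t Z=\tfrac12\partial_x^2Z+Z\eta ,\qquad Z(0,\cdot)=Z_0, \tag{1}$$

and $\eta$ is a standard space-time white noise. The basic observable is the generating function

$$G(t,x,u)=\big\langle \exp\big(-u\,e^{t/24}Z(t,x)\big)\big\rangle . \tag{2}$$

For the droplet, $Z_0=\delta_0$, it is a Fredholm determinant [1,2]. With $b=(t/2)^{1/3}$,

$$G(t,0,e^{-b\xi})=\det(I-K_b)_{L^2(\xi,\infty)},\qquad K_b(s,s')=\int_{\mathbb R}\frac{{\rm Ai}(s+z)\,{\rm Ai}(s'+z)}{1+e^{-bz}}\,dz. \tag{3}$$

Dean, Le Doussal, Majumdar and Schehr [3] observed that (3) is also the law of the rightmost fermion in a harmonic trap at reduced inverse temperature $b$ (see [4,5] for rigorous treatments of the gas). They asked whether this coincidence is special to the droplet or belongs to a more general structure. A bijective explanation of the droplet formula has since been found [6].

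The fermionic structure has a local signature. Set $L=\ln G$ and $\theta=u\partial_u$, and define

$$\mathcal K[G]=\partial_t\theta L-\tfrac12\partial_x^2L-\tfrac1{24}\theta^4L-\tfrac14(\theta^2L)^2 . \tag{4}$$

Then $\theta^2\mathcal K[G]=0$ is the KP equation for $\theta^2L$. Quastel and Remenik [7] showed that it holds for the droplet and for certain Brownian initial data. Le Doussal [8] studied this property further, in particular through the cumulants of $Z$.

In the infinite time limit much more is true. The two-point distribution of the Airy process obeys closed differential equations [9,10]. For general deterministic initial data, the one-point law of the KPZ fixed point solves KP, and its multipoint laws are governed by matrix KP [7,11]. Replica computations of the two-point function give determinants only after a factorization assumption or at large time [12,13]. It is therefore natural to ask whether these equations have a finite time version, perhaps of higher order. Here we show that they do not.

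*Summary of results.* For the droplet and $t,y>0$, define

$$F(t,y,u,v)=\Big\langle\exp\Big(-e^{t/24}\big[u\,Z(t,0)+v\,e^{y^2/2t}Z(t,y)\big]\Big)\Big\rangle . \tag{5}$$

It reduces to (3) when $u$ or $v$ vanishes.

An *algebraic PDE* for $F$ is an equation $P=0$, where $P$ is a nonzero polynomial in $F$ and finitely many of its partial derivatives. The coefficients may be polynomials in $u,v,\ln u,\ln v$, with arbitrary real-analytic dependence on $(t,y)$ in a connected open set. For $G$ the definition is the same, with the variables $u$ and $(t,x)$. Polynomial equations for logarithmic derivatives, such as KP, are included. We prove below that $F$ and $G$ are smooth.

**Theorem 1.** *The function $F$ satisfies no algebraic PDE on any nonempty open set.*

For other initial conditions, let $g_t(x)=(2\pi t)^{-1/2}e^{-x^2/2t}$. Call a nonzero positive measure $Z_0$ *admissible* if $\int e^{-\epsilon y^2}Z_0(dy)<\infty$ for every $\epsilon>0$.

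**Theorem 2.** *For deterministic admissible $Z_0$, as $u\to0$,*

$$\mathcal K[G]=\frac{u^2e^{t/12}}{4t}\iint|y-y'|\,g_t(x-y)\,g_t(x-y')\,Z_0(dy)Z_0(dy')+O(u^3). \tag{6}$$

*Consequently KP holds on a nonempty open set if and only if $Z_0$ is a single point mass. KP also fails for every random nonnegative $C^2$ function $Z_0$ that is independent of $\eta$, is not almost surely zero, and has a uniform $C^2$ norm with finite moments of all orders.*

**Theorem 3.** *The function $G$ satisfies no algebraic PDE on any nonempty open set in each of the following cases.*

*(a) $Z_0=c_1\delta_0+c_2\delta_y$, with $c_1,c_2>0$ and $y>0$ outside a fixed countable set.*

*(b) $Z_0=e^{h_0}$, with $h_0$ in a dense $G_\delta$ subset of the bounded continuous functions (uniform norm).*

In particular, the two-point function is not governed by a matrix KP equation of any finite size (Section III of the Supplementary Material).

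*Moments and strings.* The starting point is the moment formula for the droplet [14,15]. For $x_1\le\dots\le x_N$,

$$\Big\langle\prod_{i=1}^NZ(t,x_i)\Big\rangle=\int\prod_{i<j}\frac{z_i-z_j}{z_i-z_j-1}\prod_{i=1}^Ne^{tz_i^2/2+x_iz_i}\frac{dz_i}{2\pi \mathrm i}, \tag{7}$$

on vertical lines with ${\rm Re}\,z_i>{\rm Re}\,z_{i+1}+1$. Its residues group the variables into strings. A string of size $m$ grows like $e^{tm^3/24}$.

At large time, two strings of sizes $m,m'$ that end at the same point interact through the factor $[(m-m')/(m+m')]^2$. This Cauchy factor is that of free fermions and of solitons. When $p=y/t$ is large, strings of sizes $m,n$ that end at different points interact instead through

$$S_n(m,p)=\prod_{s=1}^n\frac{p+\frac{m+n}2-s}{p-\frac{m-n}2-s}=\frac{\Gamma(p+\frac{m+n}2)\,\Gamma(p-\frac{m+n}2)}{\Gamma(p+\frac{m-n}2)\,\Gamma(p-\frac{m-n}2)} . \tag{8}$$

Factors of this type are familiar from replica computations [13].

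*The obstruction.* As a function of $m$, the Cauchy factor has one double pole, which a differential operator of fixed order can cancel. The factor (8) has $n$ distinct poles, and $n$ is unbounded.

A PDE of high degree could still produce cancellations among many configurations of strings. To exclude this, we choose strings of widely separated sizes, which can be recognized from their total size and growth rate. A PDE then gives a finite identity between products of the factors (8). Counting poles shows that this identity is impossible. The argument is in the spirit of multisoliton tests of integrability [16], and the conclusion is analogous to Hölder's theorem on the Gamma function [17].

Thus the closed equations that govern the KPZ fixed point for several points and general initial data arise only in the limit of infinite time. Our results concern differential equations for generating functions. They do not exclude integral or series formulas, nor special equations for special data such as the flat one. We have not decided whether the exceptional set in Theorem 3(a) is empty, and we have not classified rough random initial data.

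---

# Supplementary Material

We give the proofs of the three theorems.

## I. From generating functions to moments

**Lemma 1.** *The functions $F$ and $G$ are smooth for $t,y>0$, $x\in\mathbb R$ and $u,v\ge0$. All their derivatives are analytic in $u,v>0$. Their Taylor coefficients at $u=v=0$ are real-analytic in the remaining variables.*

*Proof.* For $0=s_0<s_1<\dots<s_{n+1}=1$ and $x_0=x_{n+1}=0$, let

$$\rho_\sigma(s;x_1,\dots,x_n)=g_\sigma(0)^{-1}\prod_{i=0}^ng_{\sigma(s_{i+1}-s_i)}(x_{i+1}-x_i)$$

be the Brownian bridge density. Rescale time by $t$ and space by $c>0$ in the chaos expansion of the droplet solution [2,18]. The field $y\mapsto Z(t,cy)/g_t(cy)$ then has the same law as

$$W_{t,c}(y)=1+\sum_{n\ge1}(t/c)^{n/2}\int\rho_{t/c^2}(s;x_1-s_1y,\dots,x_n-s_ny)\prod_{i=1}^n\eta(ds_i,dx_i).$$

For complex $\sigma$ near $\sigma_0>0$ we have $|g_{\sigma s}|\le2g_{2\sigma_0s}$. So, for $(t,c)$ in a complex neighbourhood of any positive point, the squared $L^2$ norm of the $n$-th term is at most $C^n/\Gamma(\frac{n+1}2)$, uniformly in $y$. By hypercontractivity, the $L^q$ norm on the $n$-th chaos is at most $(q-1)^{n/2}$ times the $L^2$ norm. Hence $W_{t,c}(y)$ is analytic in $(t,c)$ with values in every $L^q$, $q<\infty$, with bounds uniform in $y$.

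The field $W_{t,c}$ is nonnegative and stationary in $y$. The fundamental solution of (1) is invariant in law under translations and time reversal [2,18]. Therefore

$$F=\Big\langle e^{-e^{t/24}g_t(0)[uW_{t,y}(0)+vW_{t,y}(1)]}\Big\rangle,\qquad G=\Big\langle e^{-ue^{t/24}\int g_t(x-y)W_{t,1}(y)Z_0(dy)}\Big\rangle .$$

The exponents are nonpositive and are smooth functions of the parameters in every $L^q$. We may thus differentiate under the averages, which gives all three claims. ∎

Denote the formal Taylor series at $u=v=0$ by $\hat F$ and $\hat G$. From now on we use the commuting derivations $\theta_u=u\partial_u$, $\theta_v=v\partial_v$ and the ordinary derivatives in the other variables. A *rational equation* is a nonzero polynomial, with constant rational coefficients, in a function and its images under these derivations.

**Lemma 2.** *If $F$ satisfies an algebraic PDE on a nonempty open set, then $\hat F-1$ satisfies a rational equation for all $t,y>0$. The same holds for $G$, for all $t>0$ and $x\in\mathbb R$.*

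*Proof.* By analyticity in $u,v$, the PDE holds for all $u,v>0$ when $(t,y)$ lies in some disc. After multiplication by powers of $u,v$, it reads

$$\sum_{i,j}(\ln u)^i(\ln v)^jP_{ij}[F]=0,$$

where the coefficients of $P_{ij}$ are polynomial in $u,v$.

Each $P_{ij}[F]$ is smooth up to $u=v=0$. Suppose that their Taylor series are not all zero, and let $H_{ij}(u,v)$ be their homogeneous parts of the lowest degree that occurs. Replace $(u,v)$ by $(\epsilon u,\epsilon v)$ and let $\epsilon\to0$. The resulting polynomial in $\ln\epsilon$ must vanish, so $\sum(\ln u)^i(\ln v)^jH_{ij}=0$. This forces every $H_{ij}$ to vanish, a contradiction. Thus $P_{ij}[\hat F]=0$ for some nonzero $P_{ij}$.

We now eliminate the coefficients by a standard count [19]. Let $\nu$ be the number of variables, so that $\nu=4$ for $F$ and $\nu=3$ for $G$. Work in the fraction field of the formal series with analytic coefficients. Order the derivatives $X_\alpha$ of $\hat F-1$, $\alpha\in\mathbb N^\nu$, by total order and then lexicographically.

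Some $X_\gamma$ is algebraic over the field generated by the preceding derivatives and the coefficients of the equation. Differentiating its minimal polynomial expresses each $X_{\gamma+\delta}$, $\delta\neq0$, rationally through earlier derivatives and derivatives of the coefficients.

Only $O(k^{\nu-1})$ indices of order at most $k$ are not of the form $\gamma+\delta$. The coefficients involve finitely many functions of fewer than $\nu$ variables, and these have $O(k^{\nu-1})$ derivatives of order at most $k$. The field generated by the $X_\alpha$, $|\alpha|\le k$, therefore has transcendence degree $O(k^{\nu-1})$ over $\mathbb Q$.

There are $\binom{k+\nu}{\nu}$ such derivatives, so for large $k$ they satisfy a rational equation. It extends to all $t,y>0$ by Lemma 1. The proof for $G$ is identical. ∎

## II. The two-point function

We prove that **$\hat F-1$ satisfies no rational equation**. By Lemma 2, this gives Theorem 1.

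We use the following residue expansion, which is the symmetric case of [20, Prop. 5.1]. Let $f(z_1,\dots,z_N)$ be symmetric, holomorphic for $-N\le{\rm Re}\,z_i\le2N$, and of Gaussian decay in the imaginary directions. Integrating over the lines ${\rm Re}\,z_i=2(N-i)$, one has

$$\frac1{N!}\int\prod_{i<j}\frac{z_i-z_j}{z_i-z_j-1}\,f(z)\prod_i\frac{dz_i}{2\pi\mathrm i}=\sum_{\lambda=(m_1,m_2,\dots)\vdash N}\frac1{{\rm aut}\,\lambda}\int C_\lambda(k)\,f(z^{\lambda,k})\prod_i\frac{dk_i}{2\pi m_i}. \tag{9}$$

Here the $k_i$ are real, and ${\rm aut}\,\lambda$ is the product of the factorials of the multiplicities of $\lambda$. The vector $z^{\lambda,k}$ consists of the strings $\mathrm ik_i+s-\frac{m_i+1}2$, $1\le s\le m_i$, and

$$C_\lambda(k)=\prod_{i<j}\frac{(m_i-m_j)^2+4(k_i-k_j)^2}{(m_i+m_j)^2+4(k_i-k_j)^2}.$$

Relative to [20], we have centred the strings, which crosses no pole, and evaluated the Cauchy determinant.

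Apply (7) with $A$ points at $0$ and $B$ points at $y=pt$, where $p>3(A+B)$. Write the last $B$ variables as $w_j-p$. The shift produces $e^{-By^2/2t}$, which cancels the normalization in (5). The two groups of variables are coupled by

$$\prod_{i,j}\frac{p+z_i-w_j}{p+z_i-w_j-1}.$$

This factor is symmetric in each group and holomorphic in the required strips. Apply (9) to each group. On a pair of strings the coupling telescopes to (8). Thus, coefficient by coefficient for sufficiently large $p$,

$$\hat F=\sum_{\lambda=(m_i),\ \mu=(n_j)}\frac{(-u)^{|\lambda|}(-v)^{|\mu|}}{{\rm aut}\,\lambda\ {\rm aut}\,\mu}\;e^{\frac t{24}(\sum m_i^3+\sum n_j^3)}\;\mathcal I_{\lambda,\mu}(t,p), \tag{10}$$

where

$$\mathcal I_{\lambda,\mu}=\int C_\lambda(k)\,C_\mu(l)\prod_{i,j}S_{n_j}(m_i,p+\mathrm ik_i-\mathrm il_j)\prod_i\frac{e^{-tm_ik_i^2/2}dk_i}{2\pi m_i}\prod_j\frac{e^{-tn_jl_j^2/2}dl_j}{2\pi n_j}. \tag{11}$$

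### Asymptotic analysis at large time

We first show that different growth rates cannot cancel, even when they are subleading. Let $\mathcal B$ be the linear span of the functions

$$t\mapsto\int_{\mathbb R^\ell}e^{-t|k|^2}R(k)\,dk,\qquad\ell\ge1,$$

where $R$ is a complex-valued real-analytic function of polynomial growth. This space is closed under products and contains $1/t$.

**Lemma 3.** *If a finite sum $\sum_Ee^{Et}f_E(t)$, with distinct real $E$ and $f_E\in\mathcal B$, vanishes for all $t>0$, then every $f_E$ vanishes.*

*Proof.* In polar coordinates, $f_E(t)=\int_0^\infty e^{-ts}\varphi_E(s)\,ds$, with $\varphi_E$ real-analytic on $(0,\infty)$. Uniqueness of the Laplace transform gives

$$\sum_E\varphi_E(s+E)\,\mathbf 1_{s>-E}=0\quad\text{almost everywhere.}$$

For the largest $E$, the function $\varphi_E$ therefore vanishes near $0$, and hence everywhere. Repeat with the remaining terms. ∎

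**Lemma 4.** *Let $N_1,\dots,N_L$ be positive integers with $N_i\ge(r_i+2)^2$, where $r_i=\sum_{j>i}N_j$. No other multiset of positive integers has the same sum and the same sum of cubes. Moreover, distinct subsets of the $N_i$ have distinct sums.*

*Proof.* Write $N=N_1$ and $r=r_1$. The sum of cubes lies in $[N^3,N^3+r^3]$. A multiset with a part larger than $N$ has sum of cubes at least $(N+1)^3>N^3+r^3$. If its total is $N+r$ and all its parts are smaller than $N$, convexity bounds its sum of cubes by $(N-1)^3+(r+1)^3<N^3$.

So the largest part is $N$, and we conclude by induction. The last claim follows from $N_i>r_i$. ∎

Suppose now that $P[\hat F-1]=0$ is a rational equation. It has no constant term, so it is a sum of monomials

$$c\,X_{\alpha^1}\cdots X_{\alpha^e},\qquad e\ge1,\qquad X_\alpha=\theta_u^{\alpha_1}\theta_v^{\alpha_2}\partial_t^{\alpha_3}\partial_y^{\alpha_4}(\hat F-1).$$

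The *weight* of a monomial is its total number of $y$-derivatives. Let $w$ be the smallest weight that occurs, and let $P_0$ be the part of $P$ of weight $w$. Let $d$ be the degree of some monomial of $P_0$. Set $D=4d+3\max|\alpha|$, with the maximum taken over the derivatives in $P$.

Call a sequence of integers $(m_1,\dots,m_{2d},n_1,\dots,n_d)$ *separated* if each entry is at least $(r+D+2)^2$, where $r$ is the sum of the later entries. Fix such a sequence and put

$$A=\sum m_i,\qquad B=\sum n_j,\qquad E=\tfrac1{24}\Big(\sum m_i^3+\sum n_j^3\Big).$$

Insert (10) into the coefficient of $u^Av^B$ in $P[\hat F-1]$. In the variables $(t,p)$,

$$\partial_y=t^{-1}\partial_p,\qquad\partial_t|_y=\partial_t|_p-(p/t)\,\partial_p .$$

For fixed $p>3(A+B)$, this coefficient therefore has the form considered in Lemma 3. Its part proportional to $e^{Et}$ vanishes.

By Lemma 4, every term in that part uses exactly the chosen strings, with the $m_i$ at the first point and the $n_j$ at the second. For a monomial of degree $e$, these $3d$ strings are divided into $e$ ordered nonempty blocks $(I_s,J_s)$, one for each factor. Here $I_s\subset\{1,\dots,2d\}$ and $J_s\subset\{1,\dots,d\}$. All symmetry factors equal $1$, since the sizes are distinct.

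Let $t\to\infty$. Each Gaussian integral in (11) concentrates at zero momentum, and a string of size $N$ contributes $(2\pi N^3t)^{-1/2}$. Each $y$-derivative contributes $1/t$. A $t$-derivative also contributes $O(1/t)$, unless it acts on the exponential in (10). The coefficient of $t^{-3d/2-w}$, divided by a common nonzero constant, gives

$$\sum_{c\,X_{\alpha^1}\cdots X_{\alpha^e}\ \text{in }P_0}c\sum_{(I_s,J_s)_{s\le e}}\ \prod_{s=1}^e\Big[m_{I_s}^{\alpha^s_1}\,n_{J_s}^{\alpha^s_2}\,E_s^{\alpha^s_3}\,C_{I_s}C'_{J_s}\;\partial_p^{\alpha^s_4}\prod_{i\in I_s}S_J(m_i,p)\Big|_{J=J_s}\Big]=0. \tag{12}$$

The notation is

$$m_I=\sum_{i\in I}m_i,\qquad n_J=\sum_{j\in J}n_j,\qquad E_s=\frac1{24}\Big(\sum_{i\in I_s}m_i^3+\sum_{j\in J_s}n_j^3\Big),$$

$$C_I=\prod_{i<i'\in I}\Big(\frac{m_i-m_{i'}}{m_i+m_{i'}}\Big)^2,\qquad S_J(m,p)=\prod_{j\in J}S_{n_j}(m,p),$$

and $C'_J$ is the analogue of $C_I$ for the $n_j$.

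Keep the $n_j$ fixed. The left side of (12) is a rational function of $m_1,\dots,m_{2d},p$. It vanishes whenever $m_{2d},\dots,m_1,p$ are chosen successively as sufficiently large integers. Hence it vanishes identically, and we may treat the $m_i$ as independent complex variables.

### Poles of the two-string factor

**Lemma 5.** *Fix an irrational $p$. Let the positive integers $n_1,\dots,n_d$ satisfy $n_j>D+2\sum_{l>j}n_l$. Suppose that a finite sum satisfies*

$$c_\emptyset(m)+\sum_{J\ne\emptyset}\ \sum_{k\ge0}c_{J,k}(m)\,\partial_p^kS_J(m,p)=0$$

*identically in $m$, where the coefficients are polynomials of degree at most $D$. Then all the coefficients vanish.*

*Proof.* We use induction on $d$. The case $d=0$ is trivial.

The poles of $S_{n_1}$ are $m=2p+n_1-2s$, $1\le s\le n_1$. They are simple, and none is cancelled by the numerator because $p$ is irrational. Put $r=\sum_{j\ge2}n_j$. At least $n_1-r$ of these poles are not poles of any other $S_{n_j}$.

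Let $m_*$ be one of them. If $1\notin J$, then $\partial_p^kS_J$ is regular at $m_*$. If $1\in J$, its most singular term is

$$\frac{2^kk!\;\kappa\;S_{J\setminus\{1\}}(m_*,p)}{(m-m_*)^{k+1}},$$

where $\kappa\ne0$ is the residue of $S_{n_1}$.

Suppose that some coefficient with $1\in J$ is nonzero, and take the largest $k$ for which this happens. Then

$$T(m)=\sum_{J\ni1}c_{J,k}(m)\,S_{J\setminus\{1\}}(m,p)$$

vanishes at every such $m_*$. Over the common denominator, its numerator has degree at most $D+r<n_1-r$. So $T=0$, which contradicts the induction hypothesis.

Thus no $J$ containing $1$ occurs. The induction hypothesis disposes of the remaining terms. ∎

*End of the proof of Theorem 1.* Fix an irrational $p$. Multiply (12) by $\prod_{i<i'}(m_i+m_{i'})^2$ and expand the $p$-derivatives by the Leibniz rule. The result is a linear combination of the products

$$\prod_{i=1}^{2d}\partial_p^{k_i}S_{J(i)}(m_i,p), \tag{13}$$

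where $J(i)$ is the set of second-point strings in the block of $i$, and $k_i=0$ if $J(i)$ is empty. The coefficients are polynomials of degree at most $D$ in each $m_i$. Applying Lemma 5 in one variable after another shows that each coefficient vanishes.

Choose the product (13) with

$$J(2j-1)=J(2j)=\{j\},\qquad k_{2j-1}=q_j,\qquad k_{2j}=0\qquad(1\le j\le d),$$

where the integers $q_j\ge0$ are arbitrary. It arises only when the blocks are the $d$ triples $\{m_{2j-1},m_{2j},n_j\}$, in some order. Hence only monomials of degree $d$ contribute. Define their symmetrized symbol

$$\Pi(\zeta_1,\dots,\zeta_d)=\sum_{c\,X_{\alpha^1}\cdots X_{\alpha^d}\ \text{in }P_0}c\sum_{\sigma\in\mathfrak S_d}\ \prod_{j=1}^d\zeta_j^{\,\alpha^{\sigma(j)}},\qquad\zeta_j\in\mathbb C^4.$$

This polynomial is nonzero, because different monomials of $P_0$ give different orbits of monomials under $\mathfrak S_d$.

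Up to a nonzero rational factor, the coefficient of the chosen product is the coefficient of $\prod_j\omega_j^{q_j}$ in $\Pi$ evaluated at

$$\zeta_j=\Big(m_{2j-1}+m_{2j},\ \ n_j,\ \ \tfrac1{24}\big(m_{2j-1}^3+m_{2j}^3+n_j^3\big),\ \ \omega_j\Big). \tag{14}$$

Since the $q_j$ are arbitrary, $\Pi$ vanishes at (14) for all complex $m_i$ and $\omega_j$. This holds whenever $n_d,\dots,n_1$ are chosen successively large enough, and therefore for all complex $n_j$.

The map $(m,m')\mapsto(m+m',m^3+m'^3)$ has nonzero Jacobian when $m\ne\pm m'$. So the points (14) cover an open subset of $\mathbb C^{4d}$, and $\Pi=0$. This is a contradiction. ∎

## III. Other initial conditions

### The KP equation at second order

*Proof of Theorem 2.* Let $M_N=\langle Z(t,x)^N\rangle$. By Lemma 1, the expansion

$$L=-ue^{t/24}M_1+\tfrac12u^2e^{t/12}(M_2-M_1^2)+O(u^3)$$

may be differentiated term by term. The order $u$ of $\mathcal K[G]$ vanishes because $M_1$ solves the heat equation. With $\mathcal D=\partial_t-\frac14\partial_x^2$, the coefficient of $u^2e^{t/12}$ is

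$$\Delta=(\mathcal D-\tfrac14)M_2-\mathcal D\,(M_1^2). \tag{15}$$

Consider two source points $y\ge y'$, and set $x_1=x-y\le x_2=x-y'$. Their contribution to $M_2$ is (7) with $N=2$. Their contribution to $M_1^2$ is the same integral without the rational factor.

Under the integral, $\mathcal D$ acts as multiplication by $z^2/4$, where $z=z_1-z_2$. In (15) the rational factor therefore becomes

$$\frac{z^2-1}4\cdot\frac z{z-1}-\frac{z^2}4=\frac z4 .$$

The integral equals

$$\tfrac14(\partial_{x_1}-\partial_{x_2})\,g_t(x_1)g_t(x_2)=\frac{|y-y'|}{4t}\,g_t(x_1)g_t(x_2).$$

Integrating against $Z_0\otimes Z_0$ gives (6).

If $\theta^2\mathcal K[G]=0$ on an open set, analyticity in $u$ forces $\Delta=0$ at some $(t,x)$. By (6), the measure $Z_0\otimes Z_0$ is then carried by the diagonal, so $Z_0$ is a point mass. Conversely, KP holds for a point mass by [7].

For random $Z_0$ as in the statement, the proof of Lemma 1 is unchanged. Write $\Delta_{Z_0}$ for (15) computed with $Z_0$ fixed. Averaging over $Z_0$ gives

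$$\Delta=\langle\Delta_{Z_0}\rangle+\mathcal D\,{\rm Var}\big[(g_t*Z_0)(x)\big].$$

The last term stays bounded as $t\to0$. By (6),

$$\sqrt t\,\Delta\longrightarrow\frac{\langle Z_0(x)^2\rangle}{2\sqrt\pi},$$

which is positive for some $x$. The analytic function $\Delta$ thus cannot vanish on an open set. ∎

### Two droplets and generic profiles

*Proof of Theorem 3(a).* Let $P$ be a rational equation involving only $\partial_t,\theta_u,\theta_v$. By Section II, some Taylor coefficient of $P[\hat F-1]$ is a nonzero analytic function of $(t,y)$. Hence the set of $y>0$ for which $P[\hat F-1]=0$ at all times is discrete. Let $Y$ be the union of these sets over all such $P$. It is countable.

Fix $y\notin Y$. The representation in Lemma 1 gives

$$G(t,x,u)=F\big(t,y,\ c_1ue^{-x^2/2t},\ c_2ue^{-(x-y)^2/2t}\big). \tag{16}$$

By Lemma 2, it suffices to show that $\hat G-1$ satisfies no rational equation. Suppose that it does. The chain rule turns this equation into

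$$\sum_kx^kP_k[\hat F-1]=0,$$

evaluated at the arguments in (16). The $P_k$ involve only $\partial_t,\theta_u,\theta_v$, and their coefficients are polynomial in $1/t$. They are not all zero, because the change of variables in (16) is invertible for $y\ne0$.

At each order in $u$, the functions $x^ke^{Bxy/t}$, $k,B\ge0$, are linearly independent functions of $x$. Therefore $P_k[\hat F-1]=0$ for every $k$. The count in Lemma 2, with $\nu=3$, converts a nonzero $P_k$ into a rational equation in $\partial_t,\theta_u,\theta_v$. This contradicts $y\notin Y$. ∎

*Proof of Theorem 3(b).* Fix a rational equation $P$ and a separation $y\notin Y$. By the preceding proof, there are $N,t,x$ such that the coefficient $\Lambda(Z_0)$ of $u^N$ in $P[\hat G-1](t,x)$ is nonzero for $Z_0=\delta_0+\delta_y$.

The functional $\Lambda$ is a homogeneous polynomial of degree $N$ in $Z_0$. Its kernel is continuous by (7), and integrable by the bounds in Lemma 1. Approximating the two point masses, we find a continuous, compactly supported $f\ge0$ with $\Lambda(f)\ne0$.

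For every bounded continuous $h_0$, the polynomial $\epsilon\mapsto\Lambda(e^{h_0}+\epsilon f)$ has leading coefficient $\Lambda(f)$. It is therefore nonzero for all sufficiently small $\epsilon>0$. So the set $\{h_0:\Lambda(e^{h_0})\ne0\}$ is open and dense. Intersect these sets over the countably many $P$, and apply Baire's theorem and Lemma 2. ∎

### Matrix KP

For the droplet, let

$$\mathcal F=\Big\langle\exp\Big(-\sum_{i=1,2}e^{t/24-r_i}Z(t,x_i)\Big)\Big\rangle,\qquad D_x=\partial_{x_1}+\partial_{x_2},\qquad D_r=\partial_{r_1}+\partial_{r_2}.$$

The finite time analogue of the multipoint theorem of [7] would say that $D_r\ln\mathcal F={\rm tr}\,Q$, where the smooth matrix function $Q$ satisfies

$$D_x^2Q=\kappa_1\partial_tD_rQ+\kappa_2D_r^4Q+\kappa_3D_r\big((D_rQ)^2\big)+\kappa_4[D_rQ,D_xQ] \tag{17}$$

for some constants $\kappa_i$. This is impossible on any nonempty open set, whatever the size of $Q$.

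Indeed, (17) is homogeneous when $Q,D_r,D_x,\partial_t$ are given the weights $1,1,2,3$. It expresses every derivative of $Q$ of order at most $k$ in $D_r,D_x,\partial_t$ as a polynomial in derivatives of order at most $3k$ that contain at most one $D_x$. There are $O(k^2)$ of the latter, while ${\rm tr}\,Q$ has $\binom{k+3}3$ derivatives of order at most $k$. So ${\rm tr}\,Q$ obeys a nonzero polynomial equation in $D_r,D_x,\partial_t$.

Now fix $|x_2-x_1|=y\notin Y$ and $r_2-r_1$. Then $\mathcal F$ is the function (16), and $D_x,D_r$ act as $\pm\partial_x,-\theta$. Clearing denominators gives an algebraic PDE for $G$, which contradicts Theorem 3(a).

## References

[1] T. Sasamoto, H. Spohn, Phys. Rev. Lett. **104**, 230602 (2010); P. Calabrese, P. Le Doussal, A. Rosso, Europhys. Lett. **90**, 20002 (2010); V. Dotsenko, Europhys. Lett. **90**, 20003 (2010).

[2] G. Amir, I. Corwin, J. Quastel, Comm. Pure Appl. Math. **64**, 466 (2011).

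[3] D. S. Dean, P. Le Doussal, S. N. Majumdar, G. Schehr, Phys. Rev. Lett. **114**, 110402 (2015), arXiv:1412.1590.

[4] K. Johansson, Probab. Theory Relat. Fields **138**, 75 (2007).

[5] K. Liechty, D. Wang, arXiv:1706.06653.

[6] T. Imamura, M. Mucciconi, T. Sasamoto, *Solvable models in the KPZ class: approach through periodic and free boundary Schur measures*, arXiv:2204.08420.

[7] J. Quastel, D. Remenik, *KP governs random growth off a 1-dimensional substrate*, Forum Math. Pi **10**, e10 (2022).

[8] P. Le Doussal, *Large deviations for the Kardar-Parisi-Zhang equation from the Kadomtsev-Petviashvili equation*, J. Stat. Mech. 043201 (2020).

[9] C. A. Tracy, H. Widom, Electron. Commun. Probab. **8**, 93 (2003).

[10] M. Adler, P. van Moerbeke, Ann. Probab. **33**, 1326 (2005).

[11] C. A. Rodriguez, *Non-Abelian Hirota-Miwa equations for the KPZ universality class*, arXiv:2608.02772.

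[12] S. Prolhac, H. Spohn, J. Stat. Mech. P01031 (2011).

[13] V. Dotsenko, J. Phys. A **46**, 355001 (2013); T. Imamura, T. Sasamoto, H. Spohn, J. Phys. A **46**, 355002 (2013).

[14] A. Borodin, I. Corwin, *Macdonald processes*, Probab. Theory Relat. Fields **158**, 225 (2014), Section 6.2.

[15] M. Nica, *Intermediate disorder limits for multi-layer semi-discrete directed polymers*, Electron. J. Probab. **26** (2021).

[16] V. E. Zakharov, E. I. Schulman, Physica D **1**, 192 (1980); R. Hirota, *The Direct Method in Soliton Theory* (Cambridge University Press, 2004).

[17] O. Hölder, Math. Ann. **28**, 1 (1887).

[18] T. Alberts, K. Khanin, J. Quastel, *The continuum directed random polymer*, J. Stat. Phys. **154**, 305 (2014).

[19] E. R. Kolchin, *Differential Algebra and Algebraic Groups* (Academic Press, 1973), Chapter II.

[20] A. Borodin, A. Bufetov, I. Corwin, *Directed random polymers via nested contour integrals*, Ann. Phys. **368**, 191 (2016).
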